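# Sharp Bounds on Averaged Sampling Numbers for General Model Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how well a bounded convex model class can be recovered in $L^p$ from $n$ noiseless samples drawn i.i.d. from a least favorable measure. The answer is a shattering number in which every point has its own margin. The upper bound requires neither convexity nor compactness and contains no logarithmic factors. It contains and improves the entropy bound of Parhi and Adcock, and it separates classes whose entropy numbers have the same order. We also find the best rate implied by polynomial decay of the entropy numbers in any $L^q$. As an application, we obtain the exact order of the $L^p$ sampling numbers of bounded convex functions of $d$ variables for $p<d/2$.**

***Index Terms*—Fat-shattering dimension, metric entropy, optimal recovery, sampling numbers.**

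## I. Introduction

Sampling numbers describe how accurately the members of a model class can be reconstructed from finitely many values. In learning problems the data sites are random, which leads to *averaged* sampling numbers. A basic question is which feature of the class governs them.

Parhi and Adcock [17] gave an answer in terms of entropy. If a compact star-shaped class has uniform entropy numbers of order $n^{-\alpha}$, their main theorem bounds the expected $L^2_\mu$ error of every interpolant from the class by $n^{-\alpha/(2\alpha+1)}$, for every sampling measure $\mu$. They asked when this bound is sharp.

In this paper we find, for each convex class, the best bound that holds for all $\mu$. We also show that entropy numbers cannot determine this bound, and we identify exactly what their polynomial decay does imply.

### A. Main Contributions

Let $\Omega$ be a measurable space with measurable singletons. Let $\mathcal F$ be a nonempty class of measurable real functions on $\Omega$ with $|f|\le b$ for all $f\in\mathcal F$. Throughout, $1\le p<\infty$ and $n\ge2$. We observe $y_i=f_0(x_i)$, where $f_0\in\mathcal F$ and $x_1,\dots,x_n$ are i.i.d. with law $\mu$, and set

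$$s_n^{\rm ave}(\mathcal F;\mu)_p:=\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\hat f\|_{L^p_\mu}.$$

The infimum is over deterministic measurable estimators.

Write $[N]=\{1,\dots,N\}$. A set $K\subset\mathbb R^N$ *shatters $\sigma\subset[N]$ with margins* $t_i>0$ if there are numbers $c_i$ such that, for every $\xi\in\{\pm1\}^\sigma$, some $y\in K$ satisfies

$$\xi_i(y_i-c_i)\ge t_i\qquad\text{for all }i\in\sigma .$$

Let $V_p(K)$ be the supremum of $\sum_{i\in\sigma}t_i^p$ over all such sets and margins. For $\mathbf x\in\Omega^n$, let $\mathcal F|_{\mathbf x}=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$. We define the *shattering number*

$$v_n(\mathcal F)_p:=\sup_{\mathbf x\in\Omega^n}\Big(\frac1nV_p(\mathcal F|_{\mathbf x})\Big)^{1/p}.$$

For measurability, Theorem 1 and Corollary 2 assume that $\mathcal F$ has a countable subset that is dense for pointwise convergence. Every compact subset of $C(\Omega)$ has one.

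**Theorem 1.** *There is a constant $C_p$, depending only on $p$, such that the following hold.*

*(i) There is an estimator $\hat f$, independent of $\mu$, such that for every $\mu$ and every $f_0\in\mathcal F$,*

$$\big(\mathbf E\|f_0-\hat f\|_{L^p_\mu}^p\big)^{1/p}\le C_p\,v_n(\mathcal F)_p .$$

*(ii) If $\mathcal F$ is convex, then*

$$\tfrac14\big(v_n(\mathcal F)_p-b\,n^{-1/p}\big)\le\sup_\mu s_n^{\rm ave}(\mathcal F;\mu)_p\le C_p\,v_n(\mathcal F)_p .\tag{1}$$

*If, in addition, $\mathcal F$ is not contained in a line, then $\sup_\mu s_n^{\rm ave}(\mathcal F;\mu)_p\asymp v_n(\mathcal F)_p$, with constants independent of $n$.*

Let $\varepsilon_k(\mathcal F)_X$ be the infimum of the radii for which $2^k$ balls of $X$ cover $\mathcal F$. The symbol $L^\infty$ always refers to the supremum norm.

**Corollary 2.** *For every $\mu$,*

$$s_n^{\rm ave}(\mathcal F;\mu)_p\le C_p\,v_n(\mathcal F)_p\le C_p\Big(\frac1n\sum_{k=0}^{n-1}\varepsilon_k(\mathcal F)_{L^\infty}^p\Big)^{1/p}.$$

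Our second theorem fixes $\mu$ and allows entropy to be measured in a weaker norm. For $\alpha>0$ and $1\le q\le\infty$, put $\beta=\alpha+1/q$ and

$$\rho_n=\begin{cases}n^{-\alpha},&p\beta<1,\\ n^{-\alpha}(\log n)^{1/p},&p\beta=1,\\ n^{-\alpha/(p\beta)},&p\beta>1.\end{cases}$$

A *bracket* is a set $\{f:l\le f\le u\}$ with $l\le u$ measurable. Its width is $\|u-l\|_{L^q_\mu}$.

**Theorem 3.** *Let $b=1$. The implied constants below depend only on $A,\alpha,p,q$.*

*(i) If $\varepsilon_k(\mathcal F)_{L^q_\mu}\le Ak^{-\alpha}$ for all $k\ge1$, then $s_n^{\rm ave}(\mathcal F;\mu)_p\lesssim\rho_n$.*

*(ii) If $2^k$ brackets of width at most $Ak^{-\alpha}$ cover $\mathcal F$ for all $k\geq1$, then, in outer expectation,*

$$\mathbf E\sup\big\{\|f-g\|_{L^p_\mu}:f,g\in\mathcal F,\ f(x_i)=g(x_i)\text{ for all }i\big\}\lesssim\rho_n .$$

*(iii) Let $\mu$ be Lebesgue measure on $[0,1]$. There is $A=A(\alpha,q)$ such that, for every $n$, some compact, convex, symmetric class in $C[0,1]$ satisfies both hypotheses and has $s_n^{\rm ave}(\mathcal F;\mu)_p\gtrsim\rho_n$.*

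*Remark 4.* Balls in $L^\infty$ are brackets. Under the hypotheses of [17], every interpolant from $\mathcal F$ therefore has expected $L^2_\mu$ error $O(n^{-\min\{\alpha,1/2\}})$, with an extra factor $\sqrt{\log n}$ when $\alpha=1/2$. This is faster than $n^{-\alpha/(2\alpha+1)}$ for every $\alpha$. The latter rate is the case $p=q=2$ of Theorem 3, so it is the sharp consequence of an $L^2_\mu$ entropy bound.

### B. Relation to Existing Work

For optimally placed points and convex classes, Ullrich [19] bounded the uniform-norm sampling numbers by $(n+1)\varepsilon_n(\mathcal F)_{L^\infty}$. For convex symmetric classes and $\alpha\ne1/2$, Kosov and Temlyakov [12] obtained the $L^p$ rate $n^{-\min\{\alpha,1/2\}/p}$. See [14] for a survey.

The closest results for random points come from learning theory. The bounds of Srebro, Sridharan and Tewari [18] already yield the exponent in Remark 4, up to logarithms. Doron-Arad, Mehalel and Mossel [7] bound the loss in noiseless online regression by a uniform entropy integral, which is an online counterpart of Corollary 2. We therefore do not claim that exponent as new.

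Shattering with one common margin defines the fat-shattering dimension [11]. Bartlett and Long [3] used it to bound prediction errors, and its relation to cubes in coordinate projections of convex sets appears in [15]. Attias et al. [2] characterized learnability from noiseless data by a one-inclusion graph dimension. These results do not determine the error up to constant factors. To our knowledge, Theorem 1 is the first geometric formula that does so for all convex classes. Section IV shows that neither the order of the entropy numbers nor that of the fat-shattering dimension can serve this purpose.

We borrow several tools. The passage from leave-one-out prediction to i.i.d. sampling is due to Haussler, Littlestone and Warmuth [10]. Lemma 5 is Pajor's induction [16] with the order of the coordinates recorded, as in [1]. Lemma 6 is Assouad's hypercube argument. The proof of Theorem 3 combines selection from a finite cover [4] with a Lepski-type intersection of intervals [9]. The main new ingredient is Lemma 8.

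## II. Preliminaries

Logarithms are natural, and $H$ denotes Shannon entropy. We write $y_{-i}$ for the vector $y$ with its $i$th coordinate removed. A family $\mathcal Z$ of sets *shatters* a set $s$ if every subset of $s$ has the form $z\cap s$ with $z\in\mathcal Z$.

**Lemma 5.** *For every family $\mathcal Z$ of subsets of $[N]$, there is a map $\sigma$ from $\mathcal Z$ to the sets it shatters with the following property. For every final segment $T=\{k,\dots,N\}$, a member $z\in\mathcal Z$ is determined by $z\setminus T$ and $\sigma(z)\cap T$.*

*Proof.* We use induction, the case $N=0$ being trivial. Let $\sigma_0,\sigma_1$ be the maps for the families

$$\mathcal Z_0=\{z\in\mathcal Z:1\notin z\},\qquad\mathcal Z_1=\{z\setminus\{1\}:1\in z\in\mathcal Z\}$$

on $\{2,\dots,N\}$. If $1\notin z$, put $\sigma(z)=\sigma_0(z)$. If $1\in z$, let $s=\sigma_1(z\setminus\{1\})$. Put $\sigma(z)=s\cup\{1\}$ if $s$ lies in the range of $\sigma_0$, and $\sigma(z)=s$ otherwise. In the former case both $\mathcal Z_0$ and $\mathcal Z_1$ shatter $s$, so $\mathcal Z$ shatters $s\cup\{1\}$.

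The map $\sigma$ is injective, which settles $k=1$. For $k\ge2$, the set $z\setminus T$ tells us whether $1\in z$, and the induction hypothesis applies. □

**Lemma 6.** *Let $E_1,\dots,E_k$ be disjoint sets with $\mu(E_i)\le1/n$, and let $\psi_i$ vanish outside $E_i$. Suppose that, for some $g$ and every $\xi\in\{\pm1\}^k$, the function $g+\sum_i\xi_i\psi_i$ agrees $\mu$-a.e. with a member of $\mathcal F$. Then*

$$s_n^{\rm ave}(\mathcal F;\mu)_p\ge\tfrac14\Big(\sum_i\|\psi_i\|_{L^p_\mu}^p\Big)^{1/p}.$$

*Proof.* Draw $\xi$ uniformly. Let $U$ consist of those $i$ for which $E_i$ contains no sample point. Reversing the signs indexed by $U$ preserves both the data and the conditional law of $\xi$ given the sites. By the triangle inequality, every estimator has mean error at least $\mathbf E(\sum_{i\in U}\|\psi_i\|_{L^p_\mu}^p)^{1/p}$. Divide the sum by its largest possible value, and use $u^{1/p}\ge u$ on $[0,1]$ together with $\mathbf P(i\in U)\ge(1-1/n)^n\ge1/4$. □

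**Lemma 7.** *Let $\mathcal E$ be a finite family of measurable sets, and let $\nu(E)$ be the number of $i$ with $x_i\in E$. Then*

$$\mathbf E\max_{E\in\mathcal E}\big(n\mu(E)/2-\nu(E)\big)\le\log|\mathcal E| .$$

*Proof.* We have $\mathbf Ee^{-\nu(E)}=(1-(1-e^{-1})\mu(E))^n\le e^{-n\mu(E)/2}$. Bound the exponential of the maximum by the sum of the exponentials and apply Jensen's inequality. □

## III. Main Results

We first prove two finite-dimensional statements. The first says that if the coordinates of a random vector are hard to predict from one another, relative to their size, then its support shatters a set with large total margin.

**Lemma 8.** *Let $Y$ be a random vector in a finite set $K\subset\mathbb R^N$. Let $Y_i'$ be a conditionally independent copy of $Y_i$ given $Y_{-i}$. For every $\eta>0$,*

$$\sum_i\mathbf E|Y_i-Y_i'|^p\le\eta\sum_i\mathbf E|Y_i|^p+C(p,\eta)\,V_p(K).$$

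*Proof.* Fix $\theta=2^{-8}$ and parameters $\kappa,\lambda\in(0,1)$, to be chosen at the end. Define the *level* of $a\in\mathbb R$ by $\ell(a)=\lceil\log_2|a|\rceil$, with $\ell(0)=-\infty$. Call a pair $(a,a')$ *$j$-admissible* if

$$\max\{\ell(a),\ell(a')\}=j\quad\text{and}\quad|a-a'|\ge\kappa2^j .$$

Here and below, $j$ and $l$ range over a finite interval of integers containing all finite levels that occur in $K$. Put

$$m_j=\theta\sum_i\mathbf P\big((Y_i,Y_i')\text{ is $j$-admissible}\big),\qquad W=\sum_j2^{jp}m_j,\qquad S=\sum_i\mathbf E\,2^{p\ell(Y_i)} .$$

A $j$-admissible pair has $|a-a'|\le2^{j+1}$. A pair that is admissible for no $j$ has $|a-a'|^p\le\kappa^p(2^{p\ell(a)}+2^{p\ell(a')})$. Hence

$$\sum_i\mathbf E|Y_i-Y_i'|^p\le2^pW/\theta+2\kappa^pS,\qquad S\le2^p\sum_i\mathbf E|Y_i|^p .\tag{2}$$

It remains to bound $W$.

*Step 1: A stationary walk.* Start at $Y$ and run one stage for each $j$, in increasing order. Stage $j$ visits the coordinates $i=1,\dots,N$ once each. At a visit, let $a$ be the current value of coordinate $i$. Draw $a'$ from the conditional law of $Y_i$ given that $Y_{-i}$ equals the other current coordinates. Toss a fresh coin with success probability $\theta$. Move coordinate $i$ to $a'$ if the coin succeeds and $(a,a')$ is $j$-admissible.

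Admissibility is symmetric, so every step is reversible with respect to the law of $Y$. The walk thus stays in $K$ and has that law at all times. In particular, the expected number of moves in stage $j$ is $m_j$.

Call a move *inward* if $|a'|\le|a|$ and *outward* otherwise. By reversibility, stage $j$ has in expectation at least $m_j/2$ inward moves and at most $m_j/2$ outward moves.

An inward move in stage $j$ starts at level $j$, whereas any earlier move of the same coordinate would have left it at a lower level. Consequently, an inward move of coordinate $i$ is necessarily its first move, and it occurs in stage $\ell(Y_i)$.

Let $B$ be the set of coordinates that move inward, and let $D$ be the set of those that move outward at some time. The final state $Y^*\in K$ satisfies

$$\begin{aligned}Y_i^*&=Y_i&&\text{for }i\notin B\cup D,\\ \operatorname{sgn}(Y_i)(Y_i-Y_i^*)&\ge\kappa2^{\ell(Y_i)}&&\text{for }i\in B\setminus D .\end{aligned}\tag{3}$$

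Given the whole trajectory, let $M$ be a uniformly random subset of $[N]\setminus D$. Set

$$Z=B\cap M,\qquad T_j=\{i:\ell(Y_i)\ge j\},\qquad Z_j=Z\cap T_j .$$

The elements of $B\cap T_j$ correspond to the inward moves in stages $l\ge j$. Each of them that belongs to $D$ makes an outward move in a stage $l>j$. Therefore

$$\mathbf E|Z_j|\ge\frac12\Big(\sum_{l\ge j}\frac{m_l}2-\sum_{l>j}\frac{m_l}2\Big)=\frac{m_j}4 .\tag{4}$$

Let $\mathcal P_j$ denote the trajectory up to the start of stage $j$, including $Y$. We estimate $H_j:=H(Z_j\mid\mathcal P_j,M)$ from both sides.

*Step 2: A lower bound on $H_j$.* Condition on $\mathcal P_j$. Let $D_0$ be the set of coordinates that have already moved outward. Put $u=N-|D_0|$ and $\Delta=|D\setminus D_0|$. Given the whole trajectory, $M$ is disjoint from $D_0$ and takes each value with probability at most $2^{\Delta-u}$.

For $z\subset T_j$, the event $z\subset B$ requires the success of $|z|$ specified coins that have not yet been tossed. Its probability is therefore at most $\theta^{|z|}$.

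Write $\pi(z\mid G)=\mathbf P(Z_j=z\mid M=G)$, taken to be zero if $\mathbf P(M=G)=0$. The two preceding observations give

$$\mathbf E\big[2^{-\Delta}\theta^{-|Z_j|}\pi(Z_j\mid M)\big]\le2^{-u}\sum_{G\subset[N]\setminus D_0}\ \sum_{z\subset T_j}\mathbf P(B\cap G\cap T_j=z)\,\theta^{-|z|}\,\pi(z\mid G)\le1 .$$

Apply Jensen's inequality to the logarithm and then average over $\mathcal P_j$. This yields

$$H_j\ge\log(1/\theta)\,\mathbf E|Z_j|-(\log2)\,\mathbf E\Delta .$$

Since $\mathbf E\Delta\le\frac12\sum_{l\ge j}m_l$, we conclude from (4) that

$$H_j\ge(\log2)\Big(2m_j-\frac12\sum_{l\ge j}m_l\Big).\tag{5}$$

*Step 3: An upper bound on $H_j$.* For each value of $(Y,M)$, let $\mathcal Z$ be the family of values that $Z$ takes with positive conditional probability. Order the coordinates by increasing $\ell(Y_i)$, so that every $T_j$ is a final segment. Apply Lemma 5 to $\mathcal Z$ and put $\Sigma=\sigma(Z)$.

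The set $\Sigma$ is shattered by $\mathcal Z$, so $\Sigma\subset M$ and $Y_i\neq0$ on $\Sigma$. Every $z\in\mathcal Z$ comes from a trajectory that starts at $Y$ and has $D\cap M=\emptyset$ and $B\cap M=z$. By (3), the final states of these trajectories show that $K$ shatters $\Sigma$ with margins $t_i=\kappa2^{\ell(Y_i)}/2$ and centers $c_i=Y_i-\operatorname{sgn}(Y_i)t_i$. Thus

$$\sum_{i\in\Sigma}2^{p\ell(Y_i)}\le(2/\kappa)^pV_p(K).\tag{6}$$

The pair $(\mathcal P_j,M)$ determines $Y$, $M$ and $Z\setminus T_j$. By Lemma 5, this pair and $\Sigma\cap T_j$ together determine $Z_j$. It follows that

$$H_j\le H(\Sigma\cap T_j\mid Y)\le\lambda\,\mathbf E|T_j|+\log(1/\lambda)\,\mathbf E|\Sigma\cap T_j| .\tag{7}$$

The last inequality bounds entropy by cross-entropy, using the probability weights $\lambda^{|s|}(1+\lambda)^{-|T_j|}$ on subsets $s\subset T_j$.

*Step 4: Summation.* Multiply (5) and (7) by $2^{jp}$ and sum over $j$. Using $\sum_{j\le l}2^{jp}\le2\cdot2^{lp}$ and (6), we obtain

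$$(\log2)\,W\le2\lambda S+2\log(1/\lambda)\,(2/\kappa)^pV_p(K).$$

Insert this into (2), and choose $\kappa$ and $\lambda$ sufficiently small in terms of $p$ and $\eta$. □

An iteration now removes the first term on the right-hand side of Lemma 8.

**Proposition 9.** *For every finite nonempty $K\subset\mathbb R^N$, there are functions $\phi_i:\mathbb R^{N-1}\to\mathbb R$ such that*

$$\sum_{i=1}^N|y_i-\phi_i(y_{-i})|^p\le C_p'\,V_p(K)\qquad\text{for all }y\in K,$$

*where $C_p'$ depends only on $p$.*

*Proof.* Write $V=V_p(K)$, and let $Y$ have any law on $K$. For $I\subset[N]$ and $i\notin I$, put

$$e(i,I)=\min_\phi\mathbf E|Y_i-\phi(Y_I)|^p .$$

Let $r(m)$ be the average of $e(i,I)$ over all such pairs with $|I|=m$. The function $r$ is nonincreasing. Predicting the midpoint of the range of $Y_i$ shows that $r(0)\le V$.

Suppose that $2m+2\le N$. Take disjoint sets $I,G$ with $|I|=m$ and $|G|=m+2$, and let $g_i$ attain $e(i,I)$. Conditionally on $Y_I$, apply Lemma 8 with $\eta=1/4$ to the vector $(Y_i-g_i(Y_I))_{i\in G}$. Translations, coordinate projections and passage to subsets do not increase $V_p$. By Jensen's inequality, a conditional mean predicts at least as well as a conditionally independent copy. Hence, with $C=C(p,1/4)$,

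$$\sum_{i\in G}e\big(i,(I\cup G)\setminus\{i\}\big)\le\frac14\sum_{i\in G}e(i,I)+CV .$$

Averaging over $I$ and $G$ gives $r(2m+1)\le r(m)/4+CV/(m+2)$.

The numbers $u_k=2^kr(2^k-1)$, defined for $2^k\le N$, therefore satisfy $u_0\le V$ and $u_{k+1}\le u_k/2+2CV$. Thus $u_k\le(1+4C)V$. Taking the largest such $k$, we find

$$\sum_ie(i,[N]\setminus\{i\})=N\,r(N-1)\le2(1+4C)V .$$

This bound holds for every law on $K$. Only finitely many values of the $\phi_i$ matter, and they may be restricted to a compact interval. The expected total loss is convex and continuous in these values and linear in the law. The minimax theorem now gives one choice of the $\phi_i$ that works for all laws, including the point masses. □

### A. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* (i) Put $\tau=v_n(\mathcal F)_p$. If $\tau=0$, then $\mathcal F$ is a singleton, so assume $\tau>0$. For $\mathbf x\in\Omega^n$ define

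$$K(\mathbf x)=\big\{y\in(\tau\mathbb Z)^n:\ \max_i|y_i-f(x_i)|<\tau\text{ for some }f\in\mathcal F\big\}.$$

The map $K$ takes finitely many values, each a finite set. It is measurable because $f$ may be restricted to a countable dense subset.

If $K(\mathbf x)$ shatters a set with margins $t_i$, then $\mathcal F|_{\mathbf x}$ shatters the coordinates where $t_i>\tau$ with margins $t_i-\tau$. By Minkowski's inequality, $V_p(K(\mathbf x))\le n(2\tau)^p$. For each value of $K$, fix predictors $\phi_i^K$ as in Proposition 9.

The estimator uses the first $n-1$ observations, rounded to the nearest point of $\tau\mathbb Z$. Call the rounded vector $\tilde y$. Given $x\in\Omega$, form $\mathbf x^{(i)}$ by inserting $x$ in position $i$ of the list $(x_1,\dots,x_{n-1})$, and set

$$\hat f(x)=\frac1n\sum_{i=1}^n\phi_i^{K(\mathbf x^{(i)})}(\tilde y).$$

Let $\tilde f_0$ be the rounding of $f_0$. If $x\sim\mu$ is independent of the data, then each $\mathbf x^{(i)}$ has law $\mu^n$. For $\mathbf x\sim\mu^n$, the vector $w=\tilde f_0|_{\mathbf x}$ belongs to $K(\mathbf x)$. Convexity and Proposition 9 give

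$$\mathbf E\|\tilde f_0-\hat f\|_{L^p_\mu}^p\le\frac1n\,\mathbf E\sum_i\big|w_i-\phi_i^{K(\mathbf x)}(w_{-i})\big|^p\le C_p'(2\tau)^p .$$

Since $|f_0-\tilde f_0|\le\tau/2$, part (i) follows.

(ii) Suppose that $\mathcal F$ shatters $x_1,\dots,x_k$, where $k\le n$, with margins $t_i$ and centers $c_i$. These points are necessarily distinct. For every $a\in\mathbb R^k$, one of the $2^k$ witnesses $y$ satisfies $\langle a,y-c\rangle\ge\sum_i|a_i|t_i$. By separation, their convex hull contains the box $\prod_i[c_i-t_i,c_i+t_i]$. As $\mathcal F$ is convex, it realizes every point of this box.

Give mass $1/n$ to each of $x_1,\dots,x_{k-1}$ and the remaining mass to $x_k$. Lemma 6 yields

$$s_n^{\rm ave}(\mathcal F;\mu)_p\ge\frac14\Big(\frac1n\sum_{i<k}t_i^p\Big)^{1/p}.\tag{8}$$

Because $t_k\le b$, this proves (1).

If $\mathcal F$ is not contained in a line, its restriction to some pair of points contains a nondegenerate triangle, and hence a square. Then (8) gives $\sup_\mu s_n^{\rm ave}(\mathcal F;\mu)_p\ge c_{\mathcal F}\,n^{-1/p}$ with $c_{\mathcal F}>0$. This absorbs the term $b\,n^{-1/p}$ in (1). □

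*Proof of Corollary 2.* Order the margins of a shattered set as $t_1\ge t_2\ge\cdots$. The first $k$ points provide $2^k$ functions at mutual uniform distance at least $2t_k$. These cannot be covered by $2^{k-1}$ balls of radius less than $t_k$. Thus $t_k\le\varepsilon_{k-1}(\mathcal F)_{L^\infty}$, and we sum the $p$th powers. □

### B. Proof of Theorem 3

*Proof.* Put $h_k=\min\{1,n^{1/q}k^{-\beta}\}$ and $J=\lfloor\log_2n\rfloor$. Splitting the sums at $k=n^{1/(q\beta)}$ shows that

$$\frac1n\sum_{j=0}^J2^jh_{2^j}^p\asymp\frac1n\sum_{k=1}^nh_k^p\asymp\rho_n^p .\tag{9}$$

Let $a_j=2An^{1/q}2^{-j\beta}$. By Markov's inequality, or trivially if $q=\infty$,

$$\|g\|_{L^q_\mu}\le2A2^{-j\alpha}\quad\Longrightarrow\quad\mu\{|g|>a_j\}\le2^j/n .\tag{10}$$

(i) For $0\le j\le J$, choose an $L^q_\mu$-net $\mathcal N_j$ of radius $2A2^{-j\alpha}$ with at most $2^{2^j}$ elements. Let $g_j\in\mathcal N_j$ minimize the number of $i$ with $|y_i-g_j(x_i)|>a_j$, with ties broken in a fixed order.

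Let $f_j\in\mathcal N_j$ approximate $f_0$ within the radius of the net. By (10), the corresponding count for $f_j$ has expectation at most $2^j$. The set $\{|g_j-f_j|>2a_j\}$ therefore contains at most $2\cdot2^j$ sample points in expectation. Apply Lemma 7 to the sets $\{|g-f_j|>2a_j\}$, $g\in\mathcal N_j$, and use (10) once more. The result is

$$\mathbf E\,\mu\{|f_0-g_j|>3a_j\}\le7\cdot2^j/n .\tag{11}$$

Let $I_{-1}(x)=[-1,1]$ and $I_j(x)=I_{j-1}(x)\cap[g_j(x)-3a_j,\,g_j(x)+3a_j]$. Define $\hat f(x)$ as the midpoint of the last nonempty interval in this list.

If $j$ is the first index with $f_0(x)\notin I_j(x)$, then $f_0(x)$ and $\hat f(x)$ both lie in $I_{j-1}(x)$, whose length is $\lesssim h_{2^j}$. If there is no such index, both lie in $I_J(x)$. Hence

$$|f_0-\hat f|^p\lesssim h_{2^J}^p+\sum_{j=0}^Jh_{2^j}^p\,\mathbf 1\{|f_0-g_j|>3a_j\}.$$

Integrate, and apply (11) and (9).

(ii) At level $j$, take the cover by $2^{2^j}$ brackets. For each pair of brackets, let $E$ be the set of points at which their intervals are disjoint. If $f$ and $g$ belong to these brackets and agree on the sample, then $\nu(E)=0$. Outside $E$, the difference $|f-g|$ is at most the sum of the two interval lengths. Lemma 7 and (10) therefore give

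$$\mathbf E\sup_{f,g}\mu\{|f-g|>2a_j\}\le5\cdot2^j/n,$$

where the supremum is over pairs that agree on the sample. Considering the first $j$ with $|f-g|>2a_j$ shows that

$$|f-g|^p\lesssim h_{2^J}^p+\sum_{j=0}^Jh_{2^j}^p\,\mathbf 1\{|f-g|>2a_j\},$$

and (9) completes the argument.

(iii) Let $\psi_k$ be the hat function of height one on $[(k-1)/n,k/n]$, and put

$$\mathcal F=\Big\{\sum_{k=1}^nc_k\psi_k:\ |c_k|\le h_k\Big\}.$$

Lemma 6 and (9) give $s_n^{\rm ave}(\mathcal F;\mu)_p\gtrsim\rho_n$.

To verify the hypotheses, fix $m\ge1$. For $k\le m$, split $[-h_k,h_k]$ into $\lceil(m/k)^\beta\rceil$ equal intervals. Leave the other coefficient ranges whole. This produces at most

$$\prod_{k\le m}2(m/k)^\beta\le(2e^\beta)^m$$

brackets. The $k$th coefficient interval has length at most $2n^{1/q}\max\{k,m\}^{-\beta}$, so each bracket has width $\lesssim m^{1/q-\beta}=m^{-\alpha}$, uniformly in $n$. Both hypotheses follow, using the single bracket $[-1,1]$ for the first few indices. □

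## IV. Discussion and Applications

We begin with the two examples of [17], for $p=2$. Let $\mathcal F$ be the unit ball of $W^{s,r}([0,1]^d)$, where $s>d/r$ and $s\neq d/2$. Its uniform entropy numbers have order $n^{-s/d}$ [5]. Corollary 2 gives the upper bound in

$$\sup_\mu s_n^{\rm ave}(\mathcal F;\mu)_2\asymp n^{-\min\{s/d,\,1/2\}} .$$

The lower bound follows from (8), applied to $k$ disjoint bumps of height of order $k^{-s/d}$, with $k=n$ or $k=2$. This replaces the rate $n^{-s/(2s+d)}$ of [17]. For $k\ge1$, the unit balls of the $\mathrm{ReLU}^k$ variation spaces have entropy exponent greater than $1/2$ (see [17, (38)]). Their exact order under a least favorable measure is therefore $n^{-1/2}$.

Theorem 1 also detects differences that entropy misses. Let $\mathcal F_1$ consist of the $1$-Lipschitz functions on $[0,1]^2$ that are bounded by one. Let $\mathcal F_2$ consist of the functions on $\mathbb N$ with $|f(k)|\le k^{-1/2}$. Both classes have uniform entropy numbers of order $n^{-1/2}$. Both have fat-shattering dimension of order $t^{-2}$ at small margins $t$.

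If $\mathcal F_1$ shatters points $x_i$ with margins $t_i$, then comparing the sign patterns $(+,-)$ and $(-,+)$ gives $t_i+t_j\le|x_i-x_j|$. The open discs with centers $x_i$ and radii $t_i\le1$ are thus disjoint, so $\sum_it_i^2\le9/\pi$. For $\mathcal F_2$, in contrast, $v_n(\mathcal F_2)_2^2=n^{-1}\sum_{k\le n}1/k$. Consequently,

$$\sup_\mu s_n^{\rm ave}(\mathcal F_1;\mu)_2\asymp\frac1{\sqrt n},\qquad\sup_\mu s_n^{\rm ave}(\mathcal F_2;\mu)_2\asymp\sqrt{\frac{\log n}n}.$$

Finally, Theorem 3 applies to classes that are not totally bounded in the uniform norm. Let $\mathcal B$ be the class of convex functions on $[0,1]^d$ that are bounded by one, and let $\mu$ be Lebesgue measure. For every finite $q$, the class $\mathcal B$ can be covered by $\exp(C_{d,q}\,\varepsilon^{-d/2})$ brackets of $L^q$-width $\varepsilon$ [8].

If $p<d/2$, choose $q$ with $p(2/d+1/q)<1$. By Theorem 3(ii), there are $n$ points from which every interpolant in $\mathcal B$ has $L^p$ error $O(n^{-2/d})$, uniformly over $f_0\in\mathcal B$. A matching lower bound for arbitrary points and algorithms holds already for the $1$-Lipschitz members of $\mathcal B$ [6, Theorem 2.2]. The deterministic $L^p$ sampling numbers of both classes therefore have exact order

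$$n^{-2/d},\qquad1\le p<d/2 .$$

For $p>1$, Bonito et al. [6] had established this order up to logarithmic factors.

## V. Conclusion and Future Work

Shattering with individual margins bounds the averaged sampling numbers of general bounded model classes. For convex classes it determines their supremum over sampling measures up to constants. Theorem 3 gives the best rate that follows from polynomial entropy decay in $L^q$, and under bracketing every interpolant from the class attains it.

Two questions remain. First, a particular measure can allow faster recovery than a least favorable one, as the uniform measure does for sufficiently smooth Sobolev classes [13]. We do not characterize the rate for each fixed measure. Second, the estimator in Theorem 1 comes from a minimax argument and need not belong to the class. It would be useful to know when an efficiently computable interpolant attains the same bound.
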